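\documentclass[preprint,12pt]{revtex4-1}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\HH}{\mathcal{H}}

\begin{document}

\title{On the optimality of Max-Sum fixed points on their own vertex set:
a short proof for the rooted Prize-Collecting Steiner Tree Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider the non-reinforced Max-Sum equations for the rooted
Prize-Collecting Steiner Tree problem with unbounded depth. Biazzo, Braunstein
and Zecchina showed that a fixed point whose total fields have unique maxima
selects a tree of minimum cost among the rooted trees that use no other
vertices. We give a short, self-contained proof of this theorem. It consists of
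one identity on each edge and one inequality summed along the selected tree. It
needs no computation tree, no lifting of messages and no appeal to the exactness
of Max-Sum on trees. A separate exchange argument shows that, for symmetric edge
costs, the theorem also holds with any finite depth bound $D\geq n-1$, where $n$
is the number of selected vertices.
\end{abstract}

\maketitle

\section{Introduction}

Message-passing algorithms derived from the cavity method are exact on trees,
but they are mostly run on graphs with many cycles, where few guarantees are
available. One such guarantee concerns the Prize-Collecting Steiner Tree (PCST)
problem, in which one looks for a subtree that minimizes the cost of its edges
plus the prizes of the vertices it misses. Biazzo, Braunstein and Zecchina
\cite{Biazzo} proved that, when the depth is unbounded, a non-degenerate fixed
point of the Max-Sum (MS) equations selects a rooted tree that cannot be improved
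by any combination of rewiring and removal of non-root vertices.

In this paper we derive that theorem directly from the equations, on the original
graph. Each message is a maximum, so any admissible argument gives a lower bound
for it. We read such arguments off the competing tree and add the resulting
bounds along the selected tree. The sum is the required inequality between the
two costs.

Sections~\ref{sec:problem} and~\ref{sec:ms} fix the notation, and
Section~\ref{sec:opt} states the theorem and its consequences. The entire proof
is in Appendix~\ref{app:proof}. Appendix~\ref{app:depth}, which that proof does
not use, extends the result to a finite depth bound such as $D=|V|$ when the edge
costs are symmetric.

\subsection{Related work}

The description of Steiner trees by pointers and depths comes from \cite{PRL}.
Bayati, Braunstein and Zecchina \cite{Bayati} analyzed it for spanning trees and
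proved that, if the decisional variables of the iteration converge, their limit
is the minimum spanning tree (assumed unique). Their argument combines
computation trees with Prim's algorithm.

The only earlier proof of the PCST theorem that we know is that of \cite{Biazzo}.
It lifts the fixed point to a truncated computation tree with modified costs on
the leaves, takes from \cite{Bayati} the fact that one component of the lifted
solution is a copy of the selected tree, redirects the pointers of that copy, and
concludes by the exactness of MS on trees. Our trial states owe their idea to
this redirection: they are its counterpart on the original graph.

For general graphical models, Weiss and Freeman \cite{WF} showed that MS fixed
points are optimal against changes on vertex sets that induce disjoint trees and
single loops. This does not directly cover the present case, where the selected
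vertices may induce any connected graph. Wainwright, Jaakkola and Willsky
\cite{WJW} obtained guarantees of that kind from the local consistency of the
fields rather than from computation trees (see also \cite{RT}). We take the same
point of view, and Lemma~\ref{lem:edge} is a form of this standard consistency
property. The exchange in Appendix~\ref{app:depth} is modeled on Greene's
multiple exchange for matroid bases \cite{Greene}. None of these results is
assumed in our proofs.

\section{The problem: rooted prize-collecting trees}
\label{sec:problem}

\begin{defn}
Let $G=(V,E)$ be a finite simple graph with a root $r\in V$, positive edge costs
$c_{ij}$ and vertex prizes $c_{i*}=\lambda b_i\geq0$. A \emph{rooted tree} is a
subtree $S$ of $G$ that contains $r$. For $i\neq r$, let $p_i$ be the parent of
$i$ in $S$, with $p_i=*$ if $i$ is not in $S$. The rooted PCST problem is to
minimize
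\begin{equation}
\HH(S)=\sum_{i\in V\setminus r}c_{ip_i}.
\end{equation}
\end{defn}

We assume $c_{ij}=c_{ji}$ only where we say that the costs are symmetric. In that
case $\HH$ is defined for any subgraph, as the cost of its edges plus the prizes
of the vertices outside it.

\subsection{Local states and constraints}

Write $\partial i$ for the set of neighbors of $i$, and fix a depth bound
$D\leq\infty$. A \emph{state} $s$ of a vertex $i\neq r$ is either the symbol $*$,
with cost $c_i(s)=c_{i*}$, or a pair $(d,p)$ made of an integer depth
$1\leq d\leq D$ and a neighbor $p\in\partial i$, with cost $c_i(s)=c_{ip}$. In
the second case we say that $s$ \emph{points to} $p$. The root has a single
state. It differs from $*$, has depth $0$ and cost $0$, and points to no
neighbor.

States $s$ and $t$ at the two ends of an edge are \emph{compatible}, written
$s\sim t$, if the following holds: whenever one end points to the other, the
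latter is not in state $*$ and its depth is smaller by exactly one.

This is the constraint $g_{ij}=1$ of \cite{Biazzo}. There an absent vertex
formally carries a depth too. No cost, constraint or field depends on that depth,
so we have merged the pairs $(d,*)$ into one state.

\section{The Max-Sum equations}
\label{sec:ms}

A \emph{fixed point} of the (non-reinforced) MS equations is a family of cavity
fields, with values in $\mathbb{R}\cup\{-\infty\}$, such that for all neighbors
$j,i$
\begin{align}
\psi_{ji}(s)&=-c_j(s)+\sum_{k\in\partial j\setminus i}\phi_{kj}(s)+C_{ji},
\label{eq:psi}\\
\phi_{ji}(t)&=\max_{s:\,s\sim t}\psi_{ji}(s).
\label{eq:phi}
\end{align}
Here $s$ is a state of $j$, $t$ is a state of $i$, the $C_{ji}$ are real
constants, and $\max\emptyset=-\infty$. Up to an additive constant, the
\emph{total field} of $j$ is
\begin{equation}
\psi_j(s)=-c_j(s)+\sum_{k\in\partial j}\phi_{kj}(s).
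\label{eq:total}
\end{equation}

\section{Optimality and post-processing}
\label{sec:opt}

\begin{defn}
A fixed point is \emph{non-degenerate} if each total field $\psi_j$ has a finite
maximum, attained at a single state $x_j$. Let $V^*=\{j:x_j\neq*\}$, a set which
contains $r$. Write $x_j=(d^*_j,p^*_j)$ for $j\in V^*\setminus r$, and $d^*_r=0$.
The \emph{selected subgraph} is $S^*=(V^*,E^*)$, where $E^*$ consists of the
undirected edges $(j,p^*_j)$ with $j\in V^*\setminus r$.
\end{defn}

The following is the main theorem of \cite{Biazzo}. We prove it in
Appendix~\ref{app:proof}.

\begin{thm}
\label{thm:main}
Let $D=\infty$, and let $S^*=(V^*,E^*)$ be selected by a non-degenerate MS fixed
point. Then $S^*$ is a rooted tree, and $\HH(S^*)\leq\HH(S')$ for every rooted
tree $S'=(V',E')$ of $G$ with $V'\subseteq V^*$.
\end{thm}

That $S'$ contains the root is understood in \cite{Biazzo}, whose proof starts by
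orienting $S'$ toward $r$. The condition is necessary. On a single edge $(r,a)$
of cost $2$, with prizes $1$ at $r$ and $3$ at $a$, MS selects the edge, at cost
$2$, while the tree $\{a\}$ would cost $1$.

The consequences drawn in \cite{Biazzo} follow at once. In each of them $S^*$ is
as in Theorem~\ref{thm:main}.

\begin{cor}
For symmetric costs, $\HH(S^*)\leq\HH(S')$ for every connected subgraph
$S'=(V',E')$ with $r\in V'\subseteq V^*$.
\end{cor}
\begin{proof}
A spanning tree of $S'$ is a rooted tree and costs no more than $S'$.
\end{proof}

\begin{cor}
If $V^*=V$, then $S^*$ is an optimal solution of the rooted PCST problem.
\end{cor}
\begin{proof}
Every rooted tree then satisfies $V'\subseteq V^*$.
\end{proof}

\begin{cor}
For symmetric costs, $S^*$ is a minimum spanning tree of the subgraph of $G$
induced by $V^*$. No pruning of $S^*$ that keeps the root, such as the rooted
Strong Pruning of \cite{JMP}, lowers its cost.
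\end{cor}
\begin{proof}
Spanning trees on $V^*$ and prunings of $S^*$ that keep $r$ are rooted trees with
vertices in $V^*$. The former all miss the same prizes as $S^*$.
\end{proof}

In practice the depth constraint is removed by taking $D=|V|$ rather than
$D=\infty$. The next statement, proved in Appendix~\ref{app:depth}, covers this
choice as well.

\begin{prop}
\label{prop:finite}
For symmetric costs, Theorem~\ref{thm:main} also holds with a finite depth bound
$D\geq|V^*|-1$.
\end{prop}

\section{Discussion}

Each hypothesis of Theorem~\ref{thm:main} has one role in the proof.
Non-degeneracy makes the selected states agree across each edge. The inclusion
$V'\subseteq V^*$ lets a vertex attach to the selected state of its new parent.
Unbounded depth makes room for the depths that result. The rest is an addition of
inequalities along $S^*$, and the fact that $S^*$ is a tree comes out of the same
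edge identity, with no covering argument.

Like the theorem of \cite{Biazzo}, our statements are about a given
non-degenerate fixed point. They do not assert that one exists or that the
iteration converges, and they do not cover the reinforced equations or small
depth bounds.

\appendix

\section{Optimality proof}
\label{app:proof}

We first show that the selected states attain the maximum in (\ref{eq:phi}).

\begin{lem}
\label{lem:edge}
At a non-degenerate fixed point, any two neighbors $i,j$ satisfy $x_i\sim x_j$
and $\phi_{ji}(x_i)=\psi_{ji}(x_j)>-\infty$.
\end{lem}
\begin{proof}
Consider $W(s,t)=\psi_{ji}(s)+\psi_{ij}(t)$ on compatible pairs of states $s$ of
$j$ and $t$ of $i$. Maximizing over $s$ gives $\phi_{ji}(t)+\psi_{ij}(t)$, which
is $\psi_i(t)$ plus a constant. So $W$ has a finite maximum, and every maximizing
pair has $t=x_i$. By symmetry, every maximizing pair has $s=x_j$. Thus $x_j$ is
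compatible with $x_i$, and it maximizes $\psi_{ji}$, with a finite value, among
the states compatible with $x_i$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
By Lemma~\ref{lem:edge}, each $j\in V^*\setminus r$ points to a vertex of $V^*$
of depth $d^*_j-1$. The pointers therefore lead to $r$, and $S^*$ is a rooted
tree.

Subtract the number $\phi_{ji}(x_i)=\psi_{ji}(x_j)$ from both fields $\phi_{ji}$
and $\psi_{ji}$. This preserves (\ref{eq:phi}) and changes only the constants in
(\ref{eq:psi}). Now every cavity field vanishes at the selected state, and
evaluating (\ref{eq:psi}) at $x_j$ gives $C_{ji}=c_j(x_j)$.

Let $p'$ be the parent vector of $S'$. We give each $j\in V^*$ a \emph{trial
state} $y_j$. Put $y_r=x_r$ and $d_r=0$, and put $y_j=*$ for $j\notin V'$. For
$j\in V'\setminus r$ with $p'_j=k$, proceeding from the root along $S'$, put
\begin{equation}
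y_j=(d_j,k),\qquad
d_j=\begin{cases}
d_k+1&\text{if }(j,k)\in E^*,\\
d^*_k+1&\text{if }(j,k)\notin E^*.
\end{cases}
\label{eq:trial}
\end{equation}
Here neither $y_k$ nor $x_k$ is $*$, because $k\in V'\subseteq V^*$.

Let $j\in V^*$ and $k\in\partial j$. If $(j,k)\in E^*$, then $y_k\sim y_j$, since
a trial pointer in either direction obeys the first case of (\ref{eq:trial}). If
$(j,k)\notin E^*$, then $x_k\sim y_j$, since $x_k$ does not point to $j$ and a
trial pointer from $j$ to $k$ obeys the second case. Hence (\ref{eq:phi}) gives
\begin{equation}
\phi_{kj}(y_j)\geq\begin{cases}
\psi_{kj}(y_k)&\text{if }(j,k)\in E^*,\\
\psi_{kj}(x_k)=0&\text{if }(j,k)\notin E^*.
\end{cases}
\label{eq:bound}
\end{equation}

For $j\in V^*\setminus r$ let $m_j=\psi_{jp^*_j}(y_j)$. Inserting
(\ref{eq:bound}) into (\ref{eq:psi}), we get
\[
m_j\geq c_{jp^*_j}-c_{jp'_j}+\sum_{k:\,p^*_k=j}m_k .
\]
By induction from the leaves of $S^*$, $m_j$ is at least the sum of
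$c_{ip^*_i}-c_{ip'_i}$ over the vertices $i$ of the subtree of $S^*$ hanging from
$j$. For a child $k$ of the root, (\ref{eq:bound}) also gives
$m_k\leq\phi_{kr}(x_r)=0$. Since the vertices outside $V^*$ are absent from both
trees,
\[
\HH(S^*)-\HH(S')=\sum_{i\in V^*\setminus r}\bigl(c_{ip^*_i}-c_{ip'_i}\bigr)
\leq\sum_{k:\,p^*_k=r}m_k\leq0. \qedhere
\]
\end{proof}

\section{Complements on the depth bound}
\label{app:depth}

\subsection{Proof of Proposition~\ref{prop:finite}}

\begin{proof}
For finite $D$, the argument of Appendix~\ref{app:proof} still shows that $S^*$
is a rooted tree, and it applies to every competitor whose trial depths
(\ref{eq:trial}) are at most $D$. We reduce to such competitors by induction on
$|E^*\setminus E'|$. If this number is zero, then $S'=S^*$.

Otherwise, choose $a\in V^*\setminus r$ with $d^*_a$ as large as possible such
that $z=p^*_a$ lies in $V'$ and $(a,z)\notin E'$. An edge of $E^*\setminus E'$
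closest to the root shows that such a vertex exists. Let $T_w$ denote the subtree
of $S^*$ formed by $w$ and its descendants, and let $U$ be the vertex set of
$T_a$. By the choice of $a$, each vertex of $U\cap V'$ is joined in $S'$ to all
its children in $S^*$. Therefore
\begin{equation}
T_w\subseteq S'\qquad\text{for all }w\in U\cap V'.
\label{eq:full}
\end{equation}

For $j\in V'\setminus z$, let $q_j$ be the next vertex on the path from $j$ to
$z$ in $S'$. Exchanging the pointers $p^*$ and $q$ on $U$ produces two subgraphs.
\begin{itemize}
\item $S_1$ has vertex set $(V^*\setminus U)\cup(V'\cap U)$, and uses $q$ inside
$U$ and $p^*$ outside. Its pointers lead out of $U$, and then to $r$ without
entering $U$ again.
\item $S_2$ has vertex set $V'\cup U$, and uses $p^*$ inside $U$ and $q$ outside.
Its pointers lead to $z$, either directly or through $U$.
\end{itemize}
Both are thus trees that contain $r$ and have their vertices in $V^*$. Together
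they use each vertex and each edge as often as $S^*$ and $S'$ do. As the costs
are symmetric,
\[
\HH(S_1)+\HH(S_2)=\HH(S^*)+\HH(S').
\]
The tree $S_2$ contains $E^*\cap E'$ and the edge $(a,z)$, so
$\HH(S_2)\geq\HH(S^*)$ by induction. It remains to show that the trial depths of
$S_1$ are at most $D$, for then $\HH(S_1)\geq\HH(S^*)$ too.

Follow the pointers of $S_1$ from a vertex $j$. If they reach $r$ within $E^*$,
then $d_j=d^*_j\leq D$. Otherwise let $(u,k)$, with $k=q_u$, be the first edge
outside $E^*$, and let $P$ be the vertex set of the path from $j$ to $u$. Then
$d_j=|P|+d^*_k$ and $P\subseteq U\cap V'$. This path lies in $S^*$, so it is
contained in $T_w$ for some $w\in P$. By (\ref{eq:full}), $k$ is not in $T_w$, or
else $(u,k)$ would close a cycle in $S'$. Hence the $d^*_k+1$ vertices of the
path from $k$ to $r$ in $S^*$ all lie outside $T_w$, and so outside $P$. This
gives $d_j\leq|V^*|-1\leq D$.
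\end{proof}

\subsection{Suprema in place of maxima}

Following \cite{Biazzo}, we wrote (\ref{eq:phi}) with a maximum. For $D=\infty$
one may prefer a supremum, and Theorem~\ref{thm:main} remains true in that form.
The only point to check is that the function $W$ of Lemma~\ref{lem:edge} still
attains its supremum $M$. By non-degeneracy $M$ is finite, and
$M=\sup_sW(s,x_i)=\sup_tW(x_j,t)$ over compatible pairs.

Suppose that $M$ is not attained. Only finitely many compatible pairs $(s,x_i)$
or $(x_j,t)$ have a pointer along the edge $(i,j)$. So for each $\varepsilon>0$
there are pairs $(s,x_i)$ and $(x_j,t)$ with no such pointer and with values
above $M-\varepsilon$. Then $(x_j,x_i)$ and $(s,t)$ are compatible as well, and
\[
W(x_j,x_i)=W(s,x_i)+W(x_j,t)-W(s,t)>M-2\varepsilon .
\]
Thus $W(x_j,x_i)=M$, a contradiction.

\end{document}
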